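# A Short Converse for Jamming-Based Communication over a Slotted ALOHA Channel

Claude

*Autonomous unpublished manuscript*

### Abstract

This note gives a short proof of the upper bounds of Bhadra, Bodas, Shakkottai and Vishwanath on the rate at which two illegitimate users can communicate by jamming a slotted ALOHA system while its queues remain ergodic. The proof counts jammed packets and needs no stationary distribution.

The two-user bound, with its Z-channel term as originally defined, is proved for every attempt probability $p$ and every offered load in the original model, where the jammer plays a codeword over the active slots. It is also proved for jammers with feedback when $p\le 1/2$. For each $p>1/2$, a jammer who observes the queues is shown to violate it at high load. The $n$-user bound is proved for all parameters, with or without feedback.

## I. INTRODUCTION

In slotted ALOHA, an intruder (Alice) can signal to an accomplice (Bob) by destroying selected packets of the legitimate users. Every destroyed packet must be sent again, so Alice can do only a limited amount of this before the legitimate queues become unstable. Bhadra, Bodas, Shakkottai and Vishwanath [1] study the resulting *hidden capacity*. Their main result is an explicit upper bound for two legitimate users [1, Theorem 4], which vanishes as the load approaches one. They also give a bound for $n$ users [1, Theorem 5].

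Signaling through collisions was considered earlier by Dogu and Ephremides [2]. Converses that bound an entropy subject to a rate constraint appear in the work of Anantharam and Verdú on timing channels [3], and in that of Ghassami, Yekkehkhany and Kiyavash on covert channels in schedulers [4], [5]. Sheikholeslami, Ghaderi and Goeckel [6] study covert ALOHA traffic under a different constraint, namely statistical undetectability.

The only proof of the bounds of [1] known to us is the original one. It constructs a virtual channel with a second pair of illegitimate users and proves a separate converse in each queue state. It then couples the jammed queues to unjammed ones and substitutes a formula for a stationary probability of the latter. That formula, [1, (30)], is not correct in general, as the Appendix shows.

*A. Main Contributions*

- We replace all of these steps by one observation. Once Bob is told the arrivals and the users' coin tosses, the only thing left for him to learn is which lone transmissions were jammed. Stability fixes the rate of those that were not. This gives a closed-form bound for any $n$ (Theorem 1).
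- We deduce both bounds of [1] by elementary inequalities, for all parameter values in the codeword model of [1, Section II] (Theorems 2 and 3).
- We also treat the wider reading of "all ergodic jamming policies" in which Alice has feedback. The $n$-user bound remains true. The two-user bound remains true for $p\le1/2$, and is false at high load for every $p>1/2$ (Proposition 1).

Revealing side information to the receiver is a standard converse technique. Our comparison with saturated queues is the dominant-system argument of Tsybakov and Mikhailov [7] and Rao and Ephremides [8].

Section II describes the model, and Section III proves the basic bound. Sections IV and V treat two users and $n$ users. The Appendix contains only the counterexample and is not used in any proof of an upper bound.

## II. SYSTEM MODEL

There are $n\ge2$ queues, initially empty, with lengths $Q(t)=(Q_1(t),\dots,Q_n(t))$ at the start of slot $t$. In each slot, every user tosses a coin with bias $p\in(0,1)$, and transmits if it shows heads and the user's queue is nonempty. At the end of the slot, each queue receives a packet with probability $\lambda$. All tosses and arrivals are independent, and $U$ denotes their entire record. Write

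$$\hat p=1-p,\qquad \alpha=\frac{\lambda}{p\hat p^{\,n-1}}\in(0,1),\qquad \epsilon=1-\alpha,\qquad b=1-\hat p^{\,n},\qquad \sigma_k=kp\hat p^{\,k-1}.$$

Here $\alpha$ is the offered load. Logarithms are binary, and $h$ is the binary entropy function.

A slot is *idle*, *single* or *multiple* according as zero, one or several users transmit. A slot that is not idle is *active*, and Alice may jam it. A packet departs exactly when a single slot is not jammed. Bob observes $Y_t=\phi$ in an idle slot, $Y_t=0$ after a departure, and $Y_t=1$ otherwise. Let $A_T$, $S_T$ and $D_T$ count the active slots, single slots and departures up to time $T$.

Alice's message and private randomness form a variable $W$ independent of $U$. We distinguish two classes of strategies.

- In a *codeword strategy*, $W=(x_1,x_2,\dots)$ is a random binary string with an arbitrary law, and Alice jams the $k$-th active slot when $x_k=1$. This is the model of [1, Section II].
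- In an *adaptive strategy*, her decision may depend on $W$ and on the whole history, including the current queue lengths. This class contains the first.

As in [1, (3)], a strategy is *ergodic* if the empirical distribution of $Q(1),\dots,Q(T)$ converges almost surely to a probability measure. Its *rate* is

$$R=\limsup_{T\to\infty}\frac1T\, I(W;Y^T,Q^T).$$

This is at least the message rate used in the converse of [1, (20)–(22)]. For codeword strategies it is also at least the rate in [1, (5)], because

$$I(x^{A_T};y^{A_T})\le I(W,A_T;Y^T)\le I(W;Y^T)+\log(T+1),$$

where $y$ lists the outputs of the active slots. A bound on $R$ for all ergodic strategies therefore bounds the hidden capacity. As in the proof in [1], the strategy is fixed before $T\to\infty$. This order matters, since stability places no restriction on a finite prefix.

## III. UPPER BOUND ON HIDDEN CAPACITY: COUNTING JAMMED PACKETS

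*Theorem 1:* The bound

$$R\le s\,h(n\lambda/s)\tag{1}$$

holds

(a) with $s=\max_{1\le k\le n}\sigma_k$, for every ergodic adaptive strategy;

(b) with $s=n\lambda+\epsilon b$, for every ergodic codeword strategy.

**Proof:** Given the past, a slot that starts with $k$ nonempty queues is single with probability $\sigma_k$. By ergodicity and the strong law for bounded martingale differences, $S_T/T$ converges almost surely to a possibly random limit $\bar s\le\max_k\sigma_k$.

Also $Q_i(T)/T\to0$. Indeed, if $Q_i(T)\ge2\delta T$, then $Q_i\ge\delta T$ throughout the preceding $\lfloor\delta T\rfloor$ slots. For fixed $\delta>0$, ergodicity allows this only finitely often. Hence $D_T/T\to n\lambda$ almost surely.

The pair $(U,Y^{t-1})$ determines the queue lengths up to time $t$, and so determines whether slot $t$ is idle, single or multiple. Only in a single slot is $Y_t$ still uncertain. Let $s_t$ and $d_t$ be the probabilities that slot $t$ is single and that it has a departure. Since $W$ is independent of $U$,

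$$I(W;Y^T,Q^T)\le I(W;Y^T\mid U)\le\sum_{t=1}^T H(Y_t\mid U,Y^{t-1})\le\sum_{t=1}^T s_t\,h\!\left(\frac{d_t}{s_t}\right)\le \mathbb E S_T\; h\!\left(\frac{\mathbb E D_T}{\mathbb E S_T}\right).$$

The last step is Jensen's inequality. Dividing by $T$ and using bounded convergence gives (1) with $s=\mathbb E\bar s$. The right side of (1) increases with $s$, its derivative being $\log\frac{s}{s-n\lambda}$. This proves (a).

For (b), it suffices to show that almost surely

$$\liminf_{m\to\infty}\frac{x_1+\dots+x_m}{m}\le\epsilon.\tag{2}$$

Indeed, $S_T-D_T\le x_1+\dots+x_{A_T}$, and $A_T$ grows to infinity in unit steps with $\limsup A_T/T\le b$. Thus (2) gives $\bar s-n\lambda\le\epsilon b$.

Fix a string that violates (2), so that its zeros have upper density $\alpha'<\alpha$. Play it against the *saturated* system, in which every user transmits on every head. By the strong law, each user's successes have upper rate at most $\alpha'p\hat p^{\,n-1}<\lambda$. Let $Z_i(t)$ be the arrivals minus the successes of user $i$ in the first $t$ slots of this system. Then $Z_i(t)\to\infty$ almost surely, so for some integer $M$ the event

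$$E=\{Z_i(t)>-M\text{ for all }i,t\}$$

has positive probability.

In the real system, with positive probability each of the first $M$ slots brings no heads and an arrival to every queue. These slots use no symbol of the string and leave $M$ packets in each queue. Independently, the remaining tosses and arrivals satisfy $E$ with positive probability. If both happen, no queue ever empties again. The real system then runs as the saturated one, and its queues tend to infinity. Since $W$ is independent of $U$, an ergodic strategy gives probability zero to such strings. This proves (2). ∎

## IV. UPPER BOUND ON HIDDEN CAPACITY: THE TWO USER CASE

Let $n=2$, $p_c=p^2/(1-\hat p^2)$ and $c=1-p_c$. The weight-constrained Z-channel capacity is defined in [1, (8)–(9)] as¹

$$C_z(\beta)=\max_{0\le v\le\min(\beta,1)}R_z(v),\qquad R_z(v)=h(cv)-v\,h(c).$$

*Theorem 2 ([1, Theorem 4]):* For all $p,\alpha\in(0,1)$, every ergodic codeword strategy satisfies

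$$R\le(1-\hat p^2)\,C_z(\bar\beta)+p\,\frac{1-p(1-\alpha)\alpha-\alpha^2}{1-p\alpha},\tag{3}$$

where

$$\bar\beta=1-\alpha+\frac{1-p\alpha}{\hat p\alpha^2}-\frac{\hat p\alpha^2}{1-p\alpha}.$$

If $p\le1/2$, then (3) holds for every ergodic adaptive strategy as well.

**Proof:** Put $\Delta=1-p\alpha=\hat p+p\epsilon$. Since $b=p(1+\hat p)$ and $bc=2p\hat p$, the value of $s$ in Theorem 1(b) is

$$s=2\lambda+\epsilon b=bc+p^2\epsilon=p(\hat p+\Delta).$$

If $p\le1/2$, then $\max(\sigma_1,\sigma_2)=bc\le s$. In both cases, therefore, Theorem 1 gives $R\le s\,h(v)$, where

$$v=\min(u,1-u),\qquad u=\frac{(1+\hat p)\epsilon}{\hat p+\Delta},\qquad 1-u=\frac{2\lambda}{s}=\frac{2\hat p\alpha}{\hat p+\Delta}.$$

It remains to compare $s\,h(v)$ with (3). From $\Delta\ge\hat p$ and $(\hat p+\Delta)^2\ge4\hat p\Delta$ we get

$$v\le u\le\frac{(1+\hat p)\epsilon}{2\hat p},\qquad v\le2u(1-u)\le\frac{(1+\hat p)\epsilon\alpha}{\Delta}.$$

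The first inequality gives $v\le\epsilon/\hat p=\epsilon+\Delta/\hat p-1\le\bar\beta$. Together they give

$$\hat p\epsilon+\frac{\epsilon\alpha}{\Delta}\ \ge\ \frac{2\hat p^2+1}{1+\hat p}\,v\ \ge\ \frac23(1+\hat p)\,v,\tag{4}$$

where the last step amounts to $(2\hat p-1)^2\ge0$.

Let $\eta(t)=-t\log t$. Concavity gives $\eta(1-cv)\ge c\,\eta(1-v)$, and $\eta\le(\log e)/e<2/3$. Hence

$$C_z(\bar\beta)\ge R_z(v)=c\,\eta(v)+\eta(1-cv)-v\,\eta(1-c)\ge c\,h(v)-\tfrac23v.\tag{5}$$

Using $h\le1$, then (5), then (4), we obtain

$$R\le bc\,h(v)+p^2\epsilon\le b\,C_z(\bar\beta)+\tfrac23bv+p^2\epsilon\le b\,C_z(\bar\beta)+p\left(\epsilon+\frac{\epsilon\alpha}{\Delta}\right).$$

This is (3), because $\epsilon(\Delta+\alpha)=1-p(1-\alpha)\alpha-\alpha^2$. ∎

---
¹This formula treats '1' as the input subject to crossover, although natural collisions corrupt Alice's '0'. We keep the definition of [1], and do not claim (3) with the two inputs interchanged. Theorem 1 involves neither convention.

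## V. UPPER BOUND ON HIDDEN CAPACITY: THE $n$ USER CASE

*A. The Explicit Bound*

The bound of [1, Theorem 5] is the sum of a nonnegative Z-channel term and

$$1-\left[1+\frac{p\hat p^{\,n-1}}{\lambda(1-\sigma_{n-1})}\right]^{-1}=\frac1{1+\alpha(1-\sigma_{n-1})}.$$

Since $\alpha<1$, it follows from the next statement.

*Theorem 3:* For all $n\ge2$ and $p,\alpha\in(0,1)$, every ergodic adaptive strategy satisfies

$$R\le\frac1{2-\sigma_{n-1}}.$$

**Proof:** Suppose $p\le1/2$. Then $\sigma_k$ is at most the probability of an odd number of heads in $k$ tosses, which is $\frac12(1-(1-2p)^k)\le\frac12$. Theorem 1(a) gives $R\le1/2$, as required.

Suppose $p>1/2$. Then $\max_k\sigma_k=p$, so $R\le p\theta$, where $\theta=h(z)$ and $z=n\lambda/p$. For $n=2$, it is enough to note that $p\le1/(2-p)$.

For $n\ge3$, we may assume $p\theta>1/2$. We have $\max_t\,(h(t)-\frac43t)=\log(1+2^{-4/3})<\frac12$, and therefore

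$$\tfrac38(2\theta-1)\le z\le n\hat p^{\,n-1}\le\frac{3\hat p}{2p}\,\sigma_{n-1}.$$

Thus $p(2\theta-1)\le4\hat p\,\sigma_{n-1}$. By the arithmetic–geometric mean inequality and $0\le2\theta-1\le\theta$,

$$4\hat p\,(2p\theta-1)\le p^2(2\theta-1)^2\le p\theta\cdot4\hat p\,\sigma_{n-1}.$$

This rearranges to $p\theta\,(2-\sigma_{n-1})\le1$. ∎

*B. Loads Close to One*

The bound of [1, Theorem 5] is always at least $1/2$, so it does not itself show that the capacity vanishes at high load. Theorem 1(b) does. For fixed $n$ and $p$, it gives

$$R\le s\,h(\epsilon b/s)=O\big(\epsilon\log(1/\epsilon)\big)$$

uniformly over ergodic codeword strategies. If $p\le1/n$, then $\max_k\sigma_k=\sigma_n$, and Theorem 1(a) gives $R\le np\hat p^{\,n-1}h(\alpha)$ for ergodic adaptive strategies too.

## VI. CONCLUSION

In the codeword model, both upper bounds of [1] follow from a single entropy estimate. Given the arrivals and tosses, Alice conveys information only through her choice of which lone transmissions to destroy, and stability limits their number. The estimate also allows feedback. In that setting it yields the $n$-user bound for every $p$, and the two-user bound for $p\le1/2$, which is the full range of $p$ for which that bound holds at all loads.

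## APPENDIX

We show that the restriction $p\le1/2$ in the adaptive part of Theorem 2 is necessary.

*Proposition 1:* Let $n=2$ and $p\in(1/2,1)$. For all $\alpha$ sufficiently close to one, some ergodic adaptive strategy violates (3). If $p$ is sufficiently close to one, this remains true when Alice observes only which slots are idle and the rate is computed from $I(W;Y^T)$.

We use Foster's criterion in the following form [10]. Suppose that, for an irreducible countable Markov chain, a nonnegative function has one-step drift at most $-\delta<0$ off a finite set and at most $C>0$ on it. Then the chain is positive recurrent, and the set has stationary probability at least $\delta/(\delta+C)$. Taking a power of a quadratic form as the function is a familiar device for walks in a quadrant; see [9].

**Proof:** Take $\alpha\ge1/2$. All implied constants depend only on $p$. Since $\bar\beta=O(\epsilon)$ and $R_z(v)\le h(v)$, the right side of (3) is $O(\epsilon\log(1/\epsilon))$. It suffices to achieve a rate $\gtrsim\epsilon^\tau$ for some $\tau<1$.

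Let $W=(W_t)$ consist of independent fair bits. Certain slots will be *flagged*, by a rule that Bob can evaluate. Alice jams an active slot $t$ when it is flagged and $W_t=1$. A departure in a flagged slot reveals $W_t$. Since the bits are independent, the rate is at least the frequency of flagged departures.

*1) Drift without jamming:* For queue lengths $(q_1,q_2)$, put

$$r=q_1+q_2,\qquad \kappa=\min\{2,1/(2\hat p)\}>1,\qquad V=q_1^2+2\kappa q_1q_2+q_2^2,\qquad f=V^{\gamma/2}.$$

Off the axes, the mean step is $-\epsilon p\hat p\,(1,1)$. The second-moment matrix $\Sigma$ of the step dominates the arrival covariance $\lambda(1-\lambda)I$ and has trace at most $4p\hat p$. Hence the eigenvalues of $\Sigma/(p\hat p)$ lie in $[3/8,4]$.

For $\gamma=1$,

$$\nabla^2f=(1-\kappa^2)V^{-3/2}\begin{pmatrix}q_2^2&-q_1q_2\\-q_1q_2&q_1^2\end{pmatrix},$$

so $\operatorname{tr}(\Sigma\nabla^2f)<0$ on the segment $r=1$. By compactness, this remains true uniformly for some $\gamma\in(1,2)$ depending only on $\kappa$. Fix that $\gamma$.

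By Taylor's formula, the drift of $f$ off the axes is

$$-\epsilon p\hat p\,(\partial_1f+\partial_2f)+\tfrac12\operatorname{tr}(\Sigma\nabla^2f)+O(r^{\gamma-3}).$$

On an axis it is $\gamma\big((1+\kappa)\lambda-p\big)r^{\gamma-1}+O(r^{\gamma-2})$, and $(1+\kappa)\lambda\le p(\hat p+\frac12)<p$. By homogeneity there are $a>0$ and $r_0\ge4$, depending only on $p$, such that for $r>r_0$ the drift is at most

$$-a\,(\epsilon r^{\gamma-1}+r^{\gamma-2})\le-a\,\epsilon^{2-\gamma}.\tag{6}$$

The last inequality follows by treating $r\ge1/\epsilon$ and $r<1/\epsilon$ separately.

*2) Jamming with queue information:* Flag slot $t$ when $Q(t)=(1,0)$. This leaves (6) intact. By Foster's criterion, the strategy is ergodic and its stationary law satisfies $\pi(r\le r_0)\gtrsim\epsilon^{2-\gamma}$. From any state with $r\le r_0$, the system is empty $r_0$ slots later with probability bounded below. Thus

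$$\pi(Q=0)\gtrsim\epsilon^{2-\gamma}.\tag{7}$$

From the empty state, a flagged departure occurs in the next slot with probability $\lambda(1-\lambda)p/2$. Hence $R\gtrsim\epsilon^{2-\gamma}$, which proves the first claim.

*3) Jamming with carrier sensing only:* Let $\rho=2\hat p<1$, and let $K$ be the least integer with $\rho^K\le\epsilon^2$. Let $L$ count the consecutive idle slots immediately before the current one, capped at $K$. Flag a slot when $L=K$.

The chain $(Q,L)$ is irreducible on the states reachable from $Q=0$, $L=0$. Consider the function

$$g=f+Br^{\gamma-1}\rho^{K-L}.$$

When $r>r_0$, the slot is idle with probability at most $\hat p$, so the next value of $\rho^{K-L}$ has mean at most $\frac12\rho^{K-L}+\epsilon^2$. Also, $r^{\gamma-1}$ grows by a factor of at most $3/2$ in one step. The second term of $g$ therefore has drift at most

$$Br^{\gamma-1}\left(-\tfrac14\rho^{K-L}+\tfrac32\epsilon^2\right).$$

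Jamming adds $O(r^{\gamma-1})$ to the drift of $f$, and does so only when $L=K$. A large constant $B$ cancels this addition. For small $\epsilon$, the function $g$ then satisfies (6) with $a/2$ in place of $a$, and its drift on $\{r\le r_0\}$ is bounded independently of $K$. Ergodicity and (7) follow as before.

From the empty state, $K$ idle slots followed by a flagged departure occur with probability at least $\lambda(1-\lambda)^{2K-1}p/2\gtrsim p^{2K}$. The rate is therefore $\gtrsim\epsilon^\tau$, with

$$\tau=2-\gamma+\frac{4\log p}{\log(2\hat p)}.$$

For $p\ge3/4$ we have $\kappa=2$, so $\gamma$ does not depend on $p$. Hence $\tau<1$ when $p$ is close to one. ∎

Remark: The proof of (7) applies equally when there is no jamming. Formula [1, (30)] would make the probability that some queue is empty $O(\epsilon)$, so that formula fails for $p>1/2$ and $\alpha$ close to one.

## REFERENCES

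[1] S. Bhadra, S. Bodas, S. Shakkottai and S. Vishwanath, "Communication through jamming over a slotted ALOHA channel," arXiv:0808.0558, 2008.

[2] T. M. Dogu and A. Ephremides, "Covert information transmission through the use of standard collision resolution algorithms," in *Proc. Information Hiding*, 1999.

[3] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[4] A. Ghassami and N. Kiyavash, "A covert queueing channel in FCFS schedulers," arXiv:1707.07234, 2017.

[5] A. Ghassami, A. Yekkehkhany and N. Kiyavash, "A covert queueing channel in round robin schedulers," arXiv:1701.08883, 2017.

[6] A. Sheikholeslami, M. Ghaderi and D. Goeckel, "Covert communications in multi-channel slotted ALOHA systems," *IEEE Trans. Mobile Comput.*, doi:10.1109/TMC.2020.3036022.

[7] B. S. Tsybakov and V. A. Mikhailov, "Ergodicity of a slotted ALOHA system," *Probl. Peredachi Inf.*, vol. 15, no. 4, 1979.

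[8] R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, vol. 34, no. 5, 1988.

[9] G. Fayolle, V. A. Malyshev and M. V. Menshikov, "Random walks in a quarter plane with zero drifts. I. Ergodicity and null recurrence," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 28, no. 2, pp. 179–194, 1992.

[10] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.
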